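\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremInf}[theorem]{Theorem (informal version)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rect}{rect}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Provable dimension reduction for deep convolutional networks:\\ $n^{o(1)}$ pixels suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deep networks built from nonexpansive local layers and overlapping or randomly shifted average pooling. We show that the output of any such network, on any image with $n$ pixels, can be computed to any fixed accuracy from $n^{o(1)}$ random pixels, by a sparsely connected network containing $n^{o(1)}$ copies of the original filters. The sampling does not depend on the weights, the number of channels or the image. This proves a form of the conjecture of Shaham, Cloninger and Coifman that convolution and pooling bring data close to low dimensional manifolds. It also gives a learning algorithm that competes with all these networks in time $\exp(n^{o(1)})$. We use $\exp((\log n)^{3/4+o(1)})$ pixels, and show that $\exp(c\sqrt{\log n})$ can be necessary.
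\end{abstract}

\section{Introduction}

Much of the approximation theory of neural networks assumes that the data lie near a manifold of low dimension. Shaham, Cloninger and Coifman \cite{scc} showed that the size of a network is then governed by the dimension of the manifold, and only weakly by that of the ambient space. For data with no such structure, they proposed that the network creates it. In their concluding section they conjecture that the output of convolutional and pooling layers concentrates near a collection of low dimensional manifolds, and attribute this to the repeated use of the same filters. Their construction could then be placed on top of these layers.

Counting units does not settle the conjecture. Pooling reduces the number of positions, but the number of channels may grow to compensate, and a network of strided convolutions can be an isometry. So one has to explain why averaging differs from subsampling, for all filters and at all widths.

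\subsection{The contribution of this work}

We prove a statement which is stronger than a bound on the dimension. The representation is nearly a function of very few pixels, and that function can be computed quickly.

\begin{theoremInf}
Let $\Phi$ be a network that reduces an image with $n$ pixels to a feature vector, by alternating nonexpansive stages of bounded radius with overlapping or randomly shifted average pooling. Fix $\epsilon>0$. There is a random network $\widehat\Phi$ which reads $Q=n^{o(1)}$ pixels, evaluates $Q$ filters of $\Phi$, and satisfies
\begin{equation}
\E|\widehat\Phi(x)-\Phi(x)|^2\le\epsilon^2\qquad\text{for every }x\in[-1,1]^n .
\end{equation}
The wiring of $\widehat\Phi$ does not depend on the filters or on the number of channels.
\end{theoremInf}

The ordinary forward pass evaluates at least $n$ filters. For a standard convolutional network, with shared filters and $2\times2$ average pooling, a random shift of the pooling windows is the same as a random translation of the image. The following consequences therefore hold for such networks on translation invariant data. With overlapping pooling they hold on arbitrary data.
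\begin{itemize}
\item The representation concentrates near a manifold of dimension $n^{o(1)}$, whose coordinates are pixel values (Corollaries \ref{cor:fixed} and \ref{cor:uniform}).
\item Every $1$-Lipschitz function of the representation is approximated by two rectifier layers with $\exp(n^{o(1)})$ units, whatever the number of channels (Corollary \ref{cor:top}).
\item One learning algorithm, running in time $\exp(n^{o(1)})$, predicts almost as well as the best such network (Corollary \ref{cor:learn}).
\end{itemize}
We also show that $n^{o(1)}$ cannot be replaced by a power of $\log n$ in the theorem (Theorem \ref{thm:lower}).

\subsection{The structure of this manuscript}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} defines the networks. Section \ref{sec:main} constructs $\widehat\Phi$ and bounds its error. Section \ref{sec:size} bounds its size and gives the main theorem and its consequences. Section \ref{sec:concl} discusses limitations. Two proofs are deferred to the appendices.

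\subsection{Notation}

Images have $D$ spatial dimensions and $n=2^{DL}$ pixels, with $L\ge2$. For $0\le j\le L$ let $G_j=(\Z/2^{L-j}\Z)^D$. A \emph{feature map} is a function $h:G_j\to\R^c$, where $c$ is the number of channels. The Euclidean norm is $|\cdot|$, and
\[
\|h\|^2=\frac1{|G_j|}\sum_{i\in G_j}|h(i)|^2,\qquad
\|\nabla h\|^2=\sum_{\nu=1}^D\|h(\cdot+e_\nu)-h\|^2 .
\]
Translations are $\tau_bh=h(\cdot-b)$. An image is a function $x:G_0\to\R$. The unit ball $\mathcal B=\{x:\|x\|\le1\}$ contains $[-1,1]^n$. We write $\rect(t)=\max\{0,t\}$. Constants $C$ depend only on $D$ and on the filter radius $k$.

\section{Related work}\label{sec:related}

The rates of \cite{scc} have been extended to higher smoothness and to rougher sets \cite{cjlz,sh,ni,nl}. These works assume low dimensionality of the data. A decrease of dimension in the last layers of trained networks was measured in \cite{almz}. For fully connected layers with random weights, Giryes, Sapiro and Bronstein \cite{gsb} bound how much the complexity of a data set can grow.

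Cascades of nonexpansive layers and pooling were analysed by Mallat \cite{mallat}, Wiatowski and B\"olcskei \cite{wb}, and Bietti and Mairal \cite{bm}, with emphasis on invariance and stability. Nonexpansive layers are also used to obtain robustness \cite{parseval}. The capacity bounds for deep networks in \cite{bft,ls,ledent} involve, besides the operator norms of the layers, either further norms or the number of parameters. For one hidden layer, Vardi, Shamir and Srebro \cite{vss} identify convolutional settings where operator norms suffice.

The closest work to our construction concerns sampling. Figurnov et al.\ \cite{perf} evaluate convolutions at some positions and copy the results to the others, and assess this empirically. Chen, Zhu and Song \cite{czs} sample neighbours in graph networks, with stored activations as control variates. Sato, Yamada and Kashima \cite{syk} prove sampling bounds for graph networks of fixed depth. For repeatedly nested expectations, Syed and Wang \cite{sw} obtain the optimal dependence on accuracy at fixed depth. In our setting the depth is of order $\log n$, so a constant factor per layer already costs a power of $n$. Exponential dependence on depth has been avoided for optimal stopping \cite{cg}, and when the nonlinear part of each step is small \cite{bjk}.

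We borrow copying from \cite{perf}, control variates from \cite{czs}, a hierarchy of approximations from multilevel Monte Carlo \cite{giles,bjk}, and shifted grids from \cite{hm}. The new ingredient is a coupling of the levels under which the sampling errors telescope against the energy removed by pooling. It gives an error bound that is independent of depth. We know of no earlier sublinear bound on the number of pixels or operations needed to evaluate the networks considered here.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convolution and pooling}

\begin{definition}
A \textbf{stage of radius $k$} is a map $F$ between feature maps on $G_j$, possibly changing the number of channels, such that $F(h)(i)$ is a function of the values of $h$ on $i+[-k,k]^D$. This function is the \textbf{filter} at $i$. The stage is \textbf{nonexpansive} if $F(0)=0$ and $\|F(h)-F(h')\|\le\|h-h'\|$ for all $h,h'$. Its filters are \textbf{shared} if it commutes with translations.
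\end{definition}

The main example is a composition of rectifiers and of convolutions with operator norm at most one, whose radii sum to at most $k$. We do not assume sharing unless we say so.

\begin{definition}
For $b\in\{0,1\}^D$ and $h$ on $G_j$, define a feature map on $G_{j+1}$ by
\[
P^bh(i)=2^{-D}\sum_{l\in\{0,1\}^D}h(2i+l-b).
\]
The pooling operators $P_0,\dots,P_{L-1}$ are called
\begin{itemize}
\item \textbf{plain} if $P_j=P^0$;
\item \textbf{randomly shifted} if $P_j=P^{b_j}$, with $b_j$ independent and uniform;
\item \textbf{overlapping} if $P_j=2^{-D}\sum_bP^b$.
\end{itemize}
\end{definition}

Overlapping pooling applies the kernel $(\frac14,\frac12,\frac14)$ along each axis, with stride two, as in anti-aliased networks \cite{zhang}. In all three cases $P_jh(i)$ is a weighted average of $h$ over $2i+[-1,1]^D$.

\begin{definition}
A \textbf{nonexpansive network} of radius $k$ consists of nonexpansive stages $F_0,\dots,F_{L-1}$ of radius $k$, and a choice of pooling. It computes
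\[
h_0=x,\qquad h_{j+1}=P_jF_j(h_j),\qquad \Phi(x)=h_L\in\R^m .
\]
The numbers of channels, including $m$, are arbitrary.
\end{definition}

By Jensen's inequality each $P_j$ is nonexpansive, so $|\Phi(x)-\Phi(x')|\le\|x-x'\|$. We also have $P^b=P^0\tau_b$ and $\tau_bP^0=P^0\tau_{2b}$. Hence, when the filters are shared,
\begin{equation}\label{eq:shift}
\Phi_{\rm shifted}(x)=\Phi_{\rm plain}(\tau_vx),\qquad v=\sum_j2^jb_j .
\end{equation}

\begin{remark}\label{rem:norm}
Biases can be included when the pooling is deterministic or the filters are shared. If $h_j^0$ are the feature maps of the zero image, replace $F_j$ by $h\mapsto F_j(h+h_j^0)-F_j(h_j^0)$. This subtracts $\Phi(0)$ from the output. For shared filters the $h^0_j$ are constant, so sharing is preserved.

Stages with Lipschitz constants $\lambda_j$ can be included as well. Put $\Lambda_j=\prod_{i<j}\lambda_i$ and replace $F_j$ by $F_j(\Lambda_j\,\cdot)/\Lambda_{j+1}$. Errors in $\Phi$ are then multiplied by $\Lambda_L$, as is usual in margin bounds \cite{bft}.
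\end{remark}

\subsection{Two inequalities on the discrete torus}

\begin{lemma}\label{lem:basic}
Let $h$ be a feature map on $G_j$, $j<L$.
\begin{enumerate}[(i)]
\item For randomly shifted or overlapping pooling,
\begin{equation}\label{eq:diss}
\E\|P_jh\|^2\le\|h\|^2-\frac1{4D}\|\nabla h\|^2 .
\end{equation}
\item Partition $G_j$ into cubes of side $\ell$. Let $Bh$ be the map that equals, on each cube, the mean of $h$ over that cube, and let $Mh=h-Bh$. Then
\begin{equation}\label{eq:poinc}
\|Mh\|^2\le\frac{\ell^2}2\|\nabla h\|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

Both are standard, and are proved in Appendix \ref{app:basic}. Note that $B$ and $M$ are complementary orthogonal projections.

\section{Approximating convolutional nets by sampled nets}\label{sec:main}

In this section $\Phi$ is a nonexpansive network with randomly shifted or overlapping pooling. A natural way to save work is to evaluate one position in each region, and use the result throughout the region. The later nonlinearities can turn the resulting noise into bias, so repeating the experiment need not help. We proceed in three steps.
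\begin{enumerate}
\item We compute the effect of one round of sampling followed by pooling (Section \ref{sec:resample}).
\item We run $U$ copies of the network. Each copy samples only its difference from a running average of the preceding copies (Section \ref{sec:couple}).
\item We show that the error decays geometrically in $U$, at a rate independent of $L$ (Section \ref{sec:error}).
\end{enumerate}
Fix an integer $U\ge1$ and a power of two $\ell\ge2$, and put
\begin{equation}\label{eq:par}
p=\frac1{2\ell},\qquad\alpha=\frac1{2D\ell^2},\qquad\theta=\alpha p=\frac1{4D\ell^3}.
\end{equation}

\subsection{Constructing a resampling layer}\label{sec:resample}

Let $J$ be the least $j\ge0$ with $2^{L-j}\le\ell$. For $j<J$, partition $G_j$ by a uniformly random translate of the grid of cubes of side $\ell$. In each cube, independently, choose a uniformly random position. Let $\rho_j(i)$ be the position chosen in the cube containing $i$. For $J\le j<L$ let $\rho_j$ be the identity. Define
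\[
R_jh=h\circ\rho_j .
\]
The choices for different $j$ are independent of each other and of the pooling.

\begin{lemma}\label{lem:step}
Let $j<J$, and condition on the partition of $G_j$. For any fixed feature maps $r,\delta$ on $G_j$,
\begin{equation}\label{eq:step}
\E\|P_j(r+R_j\delta)\|^2\le\|r+\delta\|^2+\frac1p\Big[(1-\theta)\|Mr\|^2-\|M(r+p\delta)\|^2\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $v=r+R_j\delta$. Since $\E R_j=B$ and $\E\|R_j\delta\|^2=\|\delta\|^2$,
\[
\E\|v\|^2=\|r\|^2+2\langle r,B\delta\rangle+\|\delta\|^2=\|r+\delta\|^2-2\langle Mr,M\delta\rangle .
\]
The map $\zeta=(R_j-B)\delta$ has expectation zero, so
\[
\E\|\nabla v\|^2=\|\nabla(r+B\delta)\|^2+\E\|\nabla\zeta\|^2 .
\]
By \eqref{eq:poinc} and $MB=0$, the first term is at least $2\ell^{-2}\|Mr\|^2$.

For the second term, note that $\zeta$ takes a constant value $\zeta_I$ on each cube $I$. These values are independent and centred, and the average of $\E|\zeta_I|^2$ over the cubes is $\|M\delta\|^2$. In each direction $e_\nu$, a fraction $1/\ell$ of the positions of $I$ have their neighbour in the next cube $I'$. We have $I'\ne I$, because $G_j$ has side at least $2\ell$. Thus $\E|\zeta_{I'}-\zeta_I|^2=\E|\zeta_{I'}|^2+\E|\zeta_I|^2$, and
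\[
\E\|\nabla\zeta\|^2=\frac{2D}\ell\|M\delta\|^2 .
\]
Applying \eqref{eq:diss} to $v$ now gives
\[
\E\|P_jv\|^2\le\|r+\delta\|^2-2\langle Mr,M\delta\rangle-\alpha\|Mr\|^2-p\|M\delta\|^2 .
\]
Expanding the square in \eqref{eq:step} shows that the two right hand sides are equal.
\end{proof}

\subsection{Coupling several copies of the network}\label{sec:couple}

For $1\le u\le U$ let $y_0^u=x$. Given $y_j^1,\dots,y_j^U$, define
\begin{align}
z_j^u&=F_j(y_j^u),\label{eq:z}\\
s_j^1=0,\qquad s_j^{u+1}&=(1-p)s_j^u+pz_j^u,\label{eq:s}\\
y_{j+1}^u&=P_j\big(s_j^u+R_j(z_j^u-s_j^u)\big).\label{eq:y}
\end{align}
All copies use the same $R_j$, and the same $P_j$ as the original network. The \textbf{sampled network} has output
\begin{equation}\label{eq:out}
\widehat\Phi(x)=\theta\sum_{u=1}^U(1-\theta)^{U-u}\,y_L^u .
\end{equation}
These formulas define the feature maps at all positions. We shall see in Section \ref{sec:size} that very few of the values are needed to compute \eqref{eq:out}.

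\subsection{Bounding the error}\label{sec:error}

The running average \eqref{eq:s} is chosen so that the negative term in \eqref{eq:step} for one copy pays for the positive term for the next copy.

\begin{proposition}\label{prop:error}
For every image $x$,
\[
\E|\widehat\Phi(x)-\Phi(x)|^2\le(1-\theta)^U\|x\|^2 .
\]
\end{proposition}

\begin{proof}
Let $w_u=(1-\theta)^{-u}$ and
\[
V_j=\|h_j\|^2+\theta\sum_{u=1}^Uw_u\|y_j^u-h_j\|^2 .
\]
We claim that $\E V_{j+1}\le\E V_j$. For $j\ge J$ we have $y^u_{j+1}=P_jF_j(y_j^u)$, and the claim follows from nonexpansiveness.

Let $j<J$. Condition on all choices made in the layers below $j$, and on the partition of $G_j$. Then
\[
g=F_j(h_j),\qquad r_u=s_j^u-g,\qquad\delta_u=z_j^u-s_j^u
\]
are fixed. They satisfy
\[
y_{j+1}^u-h_{j+1}=P_j(r_u+R_j\delta_u),\qquad r_1=-g,\qquad r_{u+1}=r_u+p\delta_u ,
\]
and $\|r_u+\delta_u\|=\|F_j(y_j^u)-F_j(h_j)\|\le\|y_j^u-h_j\|$. By Lemma \ref{lem:step},
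\[
w_u\E\|y_{j+1}^u-h_{j+1}\|^2\le w_u\|y_j^u-h_j\|^2+\frac1p\Big[w_{u-1}\|Mr_u\|^2-w_u\|Mr_{u+1}\|^2\Big].
\]
The brackets telescope, and their sum over $u$ is at most $\|Mg\|^2$. Since $\theta/p=\alpha$, we obtain
\[
\E V_{j+1}-V_j\le\E\|P_jg\|^2-\|h_j\|^2+\alpha\|Mg\|^2 .
\]
By \eqref{eq:poinc} and \eqref{eq:diss},
\[
\alpha\|Mg\|^2\le\frac1{4D}\|\nabla g\|^2\le\|g\|^2-\E\|P_jg\|^2 .
\]
As $\|g\|\le\|h_j\|$, the claim follows. Hence $\E V_L\le V_0=\|x\|^2$.

Finally, $\theta w_u=w_u-w_{u-1}$, so $1+\theta\sum_uw_u=w_U$. Thus $\widehat\Phi(x)$ is the convex combination of $0,y_L^1,\dots,y_L^U$ with weights $1/w_U$ and $\theta w_u/w_U$. By convexity, $|\widehat\Phi(x)-h_L|^2\le V_L/w_U$.
\end{proof}

\section{Specifying the size of the sampled network}\label{sec:size}

Let $K=(4k+3)^D$ and $\omega=(\rho_j)_j$. By a \emph{linear operation} we mean forming a linear combination, with scalar coefficients, of two vectors of channel values.

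\begin{lemma}\label{lem:cost}
There are a number $Z_\omega$ and a set $S_\omega\subset G_0$, determined by $\omega$, such that $\widehat\Phi(x)$ can be computed from $x|_{S_\omega}$ with at most $Z_\omega$ filter evaluations and $CZ_\omega$ linear operations. Moreover $|S_\omega|\le KZ_\omega$ and
\[
\E Z_\omega\le L\,\ell^{\,D+U}e^{2KL/\ell}.
\]
\end{lemma}

\begin{proof}
A \emph{request} $(j,i,u)$, with $u\ge1$, asks for $z_j^1(i),\dots,z_j^u(i)$. We give it weight $\ell^u$. In the layers $J\le j<L$ we make the request $(j,i,U)$ for every $i\in G_j$. Each of these layers has total weight at most $\ell^{D+U}$, and the last of them determines the output.

We generate the other requests downwards. Let $1\le j\le J$. To answer $(j,i,u)$ we need $y_j^1,\dots,y_j^u$ on $i+[-k,k]^D$. These are averages over positions in the box
\[
A=2i+[-2k-1,2k+1]^D\subset G_{j-1},\qquad|A|\le K .
\]
The value of $s_{j-1}^u$ at a position depends only on $z_{j-1}^1,\dots,z_{j-1}^{u-1}$ at that position. By \eqref{eq:y}, it therefore suffices to make the requests
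\[
(j-1,a',u)\ \text{ for }a'\in\rho_{j-1}(A),\qquad(j-1,a,u-1)\ \text{ for }a\in A ,
\]
where the second family is omitted if $u=1$.

The requests in layer $j$ depend only on $\rho_j,\rho_{j+1},\dots$, so they are independent of the grid in layer $j-1$. The size of $\rho_{j-1}(A)$ is the number of cubes that meet $A$. Along each axis, each of the $4k+2$ edges of the box is cut with probability $1/\ell$, and the axes are independent. Hence
\[
\E|\rho_{j-1}(A)|\le\Big(1+\frac{4k+2}\ell\Big)^D\le1+\frac K\ell .
\]
So a request of weight $\ell^u$ generates requests of expected total weight at most
\[
(1+K/\ell)\ell^u+K\ell^{u-1}=(1+2K/\ell)\ell^u .
\]
Let $Z_\omega$ be the total weight of all requests, counted with multiplicity. Summing over the layers gives the bound on $\E Z_\omega$.

Once the layer below has been dealt with, a request takes $u\le\ell^u$ filter evaluations and $Cu$ linear operations. The output takes a further $CU\le CZ_\omega$ linear operations. Only the requests in layer $0$ read pixels, and each reads at most $K$.
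\end{proof}

We can now state the main result. For $0<\epsilon<1$ let
\begin{equation}\label{eq:Q}
Q=\exp\Big(C_0\,L^{3/4}\big(\log L\cdot\log(2/\epsilon)\big)^{1/4}\Big),
\end{equation}
where $C_0$ is a sufficiently large constant depending on $D$ and $k$. Since $L$ is proportional to $\log n$, we have $Q=n^{o(1)}$ for fixed $\epsilon$.

\begin{theorem}\label{thm:main}
There are a random variable $\omega$, whose law depends only on $D,k,L,\epsilon$, and sets $S_\omega$ of at most $Q$ pixels, with the following property. For every nonexpansive network $\Phi$ of radius $k$, with overlapping or randomly shifted pooling, there are networks $\widehat\Phi_\omega$ such that:
\begin{enumerate}[(i)]
\item $\widehat\Phi_\omega$ reads only the pixels in $S_\omega$, and consists of at most $Q$ copies of filters of $\Phi$ and at most $Q$ linear operations;
\item for every image $x$,
\[
\E|\widehat\Phi_\omega(x)-\Phi(x)|^2\le\epsilon^2\|x\|^2 .
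\]
\end{enumerate}
For randomly shifted pooling, both networks use the same shifts, which are independent of $\omega$ and included in the expectation.

For every $\eta>0$, the same statement holds with $Q$ replaced by $n^\eta(2/\epsilon)^{C_\eta}$, where $C_\eta$ depends only on $\eta,D,k$.
\end{theorem}

\begin{proof}
Take $U=\lceil\theta^{-1}\log(2/\epsilon^2)\rceil$. By Proposition \ref{prop:error}, the mean squared error is at most $\epsilon^2\|x\|^2/2$. Condition $\omega$ on the event $Z_\omega\le2\E Z_\omega$. This event has probability at least $1/2$, and does not involve the filters, the image or the pooling shifts. This gives (ii).

Let $t=\log(2/\epsilon)$. By Lemma \ref{lem:cost} and the inequality $\log L\le L/\ell+\log\ell$, each of the three counts in (i) has logarithm at most
\begin{equation}\label{eq:trade}
C\Big(\frac L\ell+t\,\ell^3\log\ell\Big).
\end{equation}
A large constant $\ell$ gives the last assertion. To obtain \eqref{eq:Q}, put $\ell_*=(L/(t\log L))^{1/4}$. If $\ell_*\ge2$, let $\ell$ be the power of two in $(\ell_*/2,\ell_*]$. Then \eqref{eq:trade} is at most $CL^{3/4}(t\log L)^{1/4}$. If $\ell_*<2$, then $Q\ge e^{C_0L/2}$, and we may take $\widehat\Phi_\omega=\Phi$.
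\end{proof}

\begin{remark}\label{rem:lip}
Every filter is $1$-Lipschitz for the Euclidean norm on its patch, as one sees by changing only that patch. By \eqref{eq:z}--\eqref{eq:out}, each $\widehat\Phi_\omega$ is therefore Lipschitz for the maximum norm on the pixels, with constant at most $(3(2k+1)^{D/2})^L\le n^C$. For rectifier networks it is also piecewise linear.
\end{remark}

\begin{remark}
By Remark \ref{rem:norm} and the last assertion of the theorem, for each $\eta>0$ there is $\lambda>1$ such that $O(n^\eta)$ pixels suffice, at fixed accuracy, for stages with Lipschitz constant $\lambda$.
\end{remark}

We turn to the conjecture of \cite{scc}. Let $X$ be a random image in $\mathcal B$, and $\Phi$ a nonexpansive network of radius $k$. We call $(\Phi,X)$ \textbf{admissible} in either of two cases:
\begin{itemize}
\item the pooling is overlapping;
\item the pooling is plain, the filters are shared, and the law of $X$ is translation invariant.
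\end{itemize}
By a manifold of dimension $d$ we mean here a parametrized one: the image of a ball in $\R^d$ under a Lipschitz map, with self-intersections allowed. All our parametrizations obey the bound of Remark \ref{rem:lip}.

Let $[x]$ be obtained by rounding each pixel of $x$ towards zero to a multiple of $\epsilon$. Rounding preserves $\mathcal B$, commutes with translations, and satisfies $\|x-[x]\|\le\epsilon$. Pixels of images in $\mathcal B$ are bounded by $\sqrt n$. So if $|S|\le Q$, the number of possible values of $[x]|_S$, for $x\in\mathcal B$, is at most
\[
N=(3\sqrt n/\epsilon)^Q ,
\]
which is $\exp(n^{o(1)})$ for fixed $\epsilon$.

\begin{corollary}\label{cor:fixed}
Let $(\Phi,X)$ be admissible. There are a fixed set $S$ of at most $Q$ pixels and a fixed network $\Psi:\R^S\to\R^m$, of the size given in Theorem \ref{thm:main}, such that
\[
\E|\Phi(X)-\Psi(X|_S)|^2\le\epsilon^2 .
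\]
In particular $\E\dist(\Phi(X),\Gamma)^2\le\epsilon^2$ for a manifold $\Gamma$ of dimension at most $Q$. There is also a choice of $S$ and $\Psi$, with the same bounds, for which
\begin{equation}\label{eq:quant}
\E|\Phi(X)-\Psi([X]|_S)|^2\le4\epsilon^2 .
\end{equation}
\end{corollary}

\begin{proof}
For overlapping pooling, average Theorem \ref{thm:main}(ii) over $X$, and fix a value of $\omega$ whose error is at most the average. For plain pooling, do the same with randomly shifted pooling, fixing the shifts as well. By \eqref{eq:shift}, this gives $\E|\widehat\Phi_\omega(X)-\Phi(\tau_vX)|^2\le\epsilon^2$ for a fixed $v$. Since $\tau_{-v}X$ has the law of $X$, we may take $\Psi=\widehat\Phi_\omega\circ\tau_{-v}$. For \eqref{eq:quant}, apply the first part to $[X]$ and use $|\Phi(X)-\Phi([X])|\le\epsilon$.
\end{proof}

\begin{remark}
With plain pooling the sharing of filters is essential, in agreement with the explanation proposed in \cite{scc}. Without it one may take
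\[
F(h)(2i+l)=2^{-D/2}\big(h(2i+l')\big)_{l'\in\{0,1\}^D},\qquad l\in\{0,1\}^D .
\]
This stage is an isometry of radius one, and the resulting $\Phi$ lists the entries of $x/\sqrt n$. For $X$ uniform on $\{\pm1\}^n$, every function of $n/2$ pixels then has mean squared error at least $1/2$. Strided convolutions compute the same $\Phi$. Max pooling has to be excluded too, since the largest pixel cannot be found by sampling.
\end{remark}

For overlapping pooling, a small collection of manifolds serves all images at once.

\begin{corollary}\label{cor:uniform}
Let $\Phi$ be a nonexpansive network of radius $k$ with overlapping pooling. Then $\Phi(\mathcal B)$ is covered by at most $2N$ balls of radius $5\epsilon$. It lies within $7\epsilon$ of a union of at most $2+\log N$ manifolds of dimension at most $Q$.
\end{corollary}

\begin{proof}
Choose a maximal set $\mathcal X\subset\mathcal B$ of rounded images whose outputs are pairwise more than $4\epsilon$ apart. Every point of $\Phi(\mathcal B)$ is within $5\epsilon$ of $\Phi(\mathcal X)$.

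Say that $\omega$ serves $x$ if $|\widehat\Phi_\omega(x)-\Phi(x)|\le2\epsilon$. By Markov's inequality this has probability at least $3/4$. So for every subset of $\mathcal X$, some $\omega$ serves at least three quarters of it. Two members of $\mathcal X$ served by the same $\omega$ differ on $S_\omega$, whence $|\mathcal X|\le4N/3$. Repeatedly removing the images already served, we find at most $1+\log_4|\mathcal X|$ values of $\omega$ that together serve all of $\mathcal X$. The sets $\widehat\Phi_\omega(\mathcal B)$ are the required manifolds.
\end{proof}

Next we place fully connected layers on top of $\Phi$, as envisaged in \cite{scc}.

\begin{corollary}\label{cor:top}
Let $(\Phi,X)$ be admissible and let $f:\R^m\to\R$ be $1$-Lipschitz. There is a network $\tilde f$ with two hidden layers and at most $N^2$ rectifier units such that $\E|f(\Phi(X))-\tilde f(\Phi(X))|^2\le5\epsilon^2$.
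\end{corollary}

\begin{proof}
Let $v_1,v_2,\dots$ be the at most $N$ values of $\Psi([X]|_S)$ in \eqref{eq:quant}. The functions $\Delta_{ab}(y)=|y-v_a|^2-|y-v_b|^2$ are affine. Put
\[
\tilde f(y)=\sum_af(v_a)\rect\Big(1-\sum_{b\ne a}\rect\big(\lambda\Delta_{ab}(y)+\mathbf 1_{b<a}\big)\Big).
\]
As $\lambda\to\infty$ this converges boundedly to $f(v_a)$, where $a$ is the first index minimizing $|y-v_a|$. By \eqref{eq:quant} the limit has mean squared error at most $4\epsilon^2$. Dominated convergence completes the proof.
\end{proof}

Because the coordinates of the manifold are pixels, they can be searched for without knowing the network.

\begin{corollary}\label{cor:learn}
Let $(X,Y)$ have any law on $\mathcal B\times[-1,1]$, and let $0<\delta<1$. There is an algorithm which, from independent samples and in time polynomial in $N$ and $\log(1/\delta)$, returns a function $T$ such that, with probability at least $1-\delta$,
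\[
\E(T(X)-Y)^2\le\inf_{\Phi,f}\E\big(f(\Phi(X))-Y\big)^2+14\epsilon .
\]
The infimum is over all $\Phi$ of any width such that $(\Phi,X)$ is admissible, and all $1$-Lipschitz $f$ with values in $[-1,1]$.
\end{corollary}

\begin{proof}
Let $\mathcal T$ be the class of functions of $[x]|_S$, for some $|S|\le Q$, with values in $\epsilon\Z\cap[-1,1]$. There are at most $(n+1)^Q\le N^2$ sets $S$, so $|\mathcal T|\le N^2(3/\epsilon)^N$. By \eqref{eq:quant}, each $f\circ\Phi$ is within $3\epsilon$ of $\mathcal T$ in root mean square. The squared loss is $4$-Lipschitz on $[-1,1]$, so the least risk in $\mathcal T$ exceeds the infimum by at most $12\epsilon$.

Draw $\lceil8\epsilon^{-2}\log(2|\mathcal T|/\delta)\rceil$ samples. By Hoeffding's inequality, with probability at least $1-\delta$ all empirical risks in $\mathcal T$ are within $\epsilon$ of the true ones. Return a minimizer of the empirical risk. It is found by enumerating $S$ and minimizing separately for each value of $[x]|_S$.
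\end{proof}

The theorem also limits what these networks can tell apart.

\begin{corollary}
Let $\Phi$ be as in Corollary \ref{cor:uniform}, and let $f$ be $1$-Lipschitz. If two random images $X,X'\in\mathcal B$ have the same marginal law on every set of at most $Q$ pixels, then $|\E f(\Phi(X))-\E f(\Phi(X'))|\le2\epsilon$.
\end{corollary}

\begin{proof}
For each $\omega$, the vectors $\widehat\Phi_\omega(X)$ and $\widehat\Phi_\omega(X')$ have the same law. Apply Theorem \ref{thm:main}(ii) to both.
\end{proof}

Finally, a bound of the form $\exp((\log n)^{a})$ is unavoidable, both for the number of pixels and for the metric entropy.

\begin{theorem}\label{thm:lower}
Let $D=1$ and $k=2$. There are absolute constants $c,\epsilon_0>0$ with the following property. Whenever $2^{-L}\le\epsilon\le\epsilon_0$, there is a linear nonexpansive network $\Phi$ with overlapping pooling and
\[
m\ge\exp\Big(c\sqrt{L\log(1/\epsilon)}\Big)
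\]
outputs, such that:
\begin{enumerate}[(i)]
\item $\Phi(\mathcal B)$ contains the ball of radius $4\epsilon$ in $\R^m$, so covering it takes at least $4^m$ balls of radius $\epsilon$;
\item every randomized algorithm that reads at most $m/2$ pixels, even adaptively and with knowledge of $\Phi$, has mean squared error at least $8\epsilon^2$ on some $x\in\mathcal B$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\section{Conclusions}\label{sec:concl}

The argument has an analytic part and a combinatorial part. In the first, the energy removed by pooling pays for the error of sampling, so the number of copies needed does not grow with the depth once $\ell$ is fixed. In the second, a dependency that stays within one copy branches with probability $O(1/\ell)$, and a dependency can pass to an earlier copy fewer than $U$ times. Neither part uses any property of the filters beyond locality and nonexpansiveness.

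The results are asymptotic. With our constants, the sampled network is not faster than the original at practical image sizes. Accuracy is measured relative to the product of the Lipschitz constants of the stages, which can be large for networks trained without constraints. We bound the dimension and the Lipschitz constant of the manifolds, but not their curvature.

Two questions remain. At fixed small accuracy, the logarithm of the required number of pixels lies between $c(\log n)^{1/2}$ and $(\log n)^{3/4+o(1)}$, and we have not determined the exponent. Also, the network of Theorem \ref{thm:lower} does not share its filters. We do not know whether sharing brings the number down to a power of $\log n$.

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(i) The difference $\|h\|^2-\|P^bh\|^2$ is the average, over the pooling windows, of the variance of $h$ in the window. Fix $\nu$ and condition on the other coordinates. This shows that the variance is at least one quarter of the mean of $|h(i+e_\nu)-h(i)|^2$ over the edges of the window in direction $\nu$. After averaging over $b$, all edges in this direction receive the same weight. Hence
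\[
\|h\|^2-\E\|P^bh\|^2\ge\tfrac14\|h(\cdot+e_\nu)-h\|^2 .
\]
Averaging over $\nu$ proves the randomly shifted case. The overlapping case follows by Jensen's inequality.

(ii) On a path with $\ell$ vertices, let $a,b$ be independent and uniform. By the Cauchy--Schwarz inequality, the variance of $h$ is
\[
\tfrac12\E|h(a)-h(b)|^2\le\frac{\ell^2}2\cdot\frac1\ell\sum_{i=1}^{\ell-1}|h(i+1)-h(i)|^2 .
\]
By the Efron--Stein inequality, the variance on a cube is at most the sum over $\nu$ of the mean variance along its lines in direction $\nu$. Averaging over the cubes gives \eqref{eq:poinc}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the classical fact that Riesz products with different signs are nearly mutually singular. We show that a network can flatten each of them, one scale at a time, before pooling removes much of its energy.

Let $t=\log(1/\epsilon)\le L$ and $T=\lfloor L/4\rfloor$. Let $\ell$ be the power of two with
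\[
1000(L/t)^{1/4}\le\ell<2000(L/t)^{1/4},
\]
and put $\beta=17/\ell^2$. If $\epsilon_0$ is small then $L$ is large, so $\ell\le2^{L/2}$ and $T\ge L/5$. For $0\le r<T$ let $\xi_r=2\pi/(\ell4^r)$. For $\sigma\in\{\pm1\}^T$ and $0\le j\le L$ define
\[
W_j^\sigma(s)=\prod_{j/2\le r<T}\big(1+\ell^{-1}\sigma_r\cos\xi_rs\big),\qquad s\in\R/2^L\Z .
\]
Then $W_L^\sigma=1$, and
\begin{equation}\label{eq:slope}
|(\log W_j^\sigma)'|\le\frac2\ell\sum_{r\ge j/2}\xi_r\le\beta2^{-j}.
\end{equation}
We discretize a function $W$ on $G_j$ by
\[
\langle W\rangle_j(i)=\int_{-1}^1W(2^j(i+s))(1-|s|)\,ds .
\]
The refinement equation of the hat function gives $P_j\langle W\rangle_j=\langle W\rangle_{j+1}$. Let $\psi_\sigma=\sqrt{\langle W_0^\sigma\rangle_0}$.

\begin{proposition}\label{prop:orth}
We have $\|\psi_\sigma\|=1$. If $\sigma$ and $\sigma'$ differ in at least $T/4$ places, then $\langle\psi_\sigma,\psi_{\sigma'}\rangle\le2e^{-T/(16\ell^2)}$.
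\end{proposition}

\begin{proof}
Consider a product whose $r$th factor is a constant plus a multiple of $\cos\xi_rs$ or of $\cos2\xi_rs$. Since $\sum_{r'>r}2\xi_{r'}<\xi_r$, its mean is the product of the constants. In particular $W_0^\sigma$ has mean one, so $\|\psi_\sigma\|=1$.

Where $\sigma_r\neq\sigma'_r$, the $r$th factor of $\sqrt{W_0^\sigma W_0^{\sigma'}}$ is
\[
\sqrt{1-\ell^{-2}\cos^2\xi_rs}\le1-\frac{1+\cos2\xi_rs}{4\ell^2}.
\]
So this function has mean at most $(1-1/(4\ell^2))^{T/4}$. By \eqref{eq:slope}, $\psi_\sigma(i)^2\le2W_0^\sigma(s)$ for $s\in[i,i+1]$, and likewise for $\sigma'$. The bound follows.
\end{proof}

\begin{proposition}\label{prop:flat}
For each $\sigma$ there is a linear nonexpansive network $\phi_\sigma$ of radius $2$, with one channel and overlapping pooling, such that $\phi_\sigma(\psi_\sigma)\ge e^{-\beta^2L}$.
\end{proposition}

\begin{proof}
We drop the superscript $\sigma$. For each $j<L$ we first find a periodic function $H$ with
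\begin{equation}\label{eq:current}
W_j-W_{j+1}=H',\qquad|H|\le\tfrac142^jW_{j+1}.
\end{equation}
Unless $j=2r$ with $r<T$, take $H=0$. If $j=2r$ with $r<T$, then $W_j-W_{j+1}=\ell^{-1}\sigma_r\cos(\xi_rs)W_{j+1}$. The factor $f$ of $W_{j+1}$ with frequency $\xi_{r'}$ satisfies $|f^{(q)}|\le\xi_{r'}^qf$ for all $q\ge0$. The Leibniz rule therefore gives $|W_{j+1}^{(q)}|\le(\xi_r/3)^qW_{j+1}$. Hence the series in
\[
H(s)=\ell^{-1}\sigma_r\,\mathrm{Re}\Big(e^{\mathrm i\xi_rs}\sum_{q\ge0}(-1)^q(\mathrm i\xi_r)^{-q-1}W_{j+1}^{(q)}(s)\Big)
\]
can be differentiated term by term. The derivative telescopes to $W_j-W_{j+1}$, and $|H|\le\frac3{2\ell\xi_r}W_{j+1}=\frac3{4\pi}2^jW_{j+1}$. This proves \eqref{eq:current}.

Put $v_j=\langle W_j\rangle_j$ and $\tilde v_j=\langle W_{j+1}\rangle_j$, so that $P_j\tilde v_j=v_{j+1}$. Integration by parts gives
\[
v_j(i)-\tilde v_j(i)=I(i)-I(i-1),\qquad I(i)=2^{-j}\int_0^1H(2^j(i+s))\,ds .
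\]
By \eqref{eq:slope} and \eqref{eq:current}, $|I(i)|\le\frac13\min\{\tilde v_j(i),\tilde v_j(i+1)\}$. Starting from $\tilde v_j$, move the signed mass $I(i)$ from $i+1$ to $i$, first for all even $i$ and then for all odd $i$. The masses stay positive, and the result is $v_j$. Each move preserves the total mass of two adjacent positions, so it acts on their square roots as a plane rotation. Inverting these two layers of rotations, we get an orthogonal stage $O_j$ of radius $2$ with $O_j\sqrt{v_j}=\sqrt{\tilde v_j}$.

By \eqref{eq:slope}, the three values of $\sqrt{\tilde v_j}$ in a pooling window are within a factor $e^\beta$ of each other. Their variance under the pooling weights is therefore at most $\frac14(e^\beta-1)^2P_j\tilde v_j\le\beta^2v_{j+1}$. So, pointwise,
\[
P_j\sqrt{\tilde v_j}\ge\kappa\sqrt{v_{j+1}},\qquad\kappa=\sqrt{1-\beta^2}.
\]

We now define the stages by induction. Suppose that on the input $\psi_\sigma=\sqrt{v_0}$ we have $h_j\ge\kappa^j\sqrt{v_j}$ pointwise. Let $F_j$ multiply each position by the fixed number in $[0,1]$ that turns this into an equality, and then apply $O_j$. Then $h_{j+1}\ge\kappa^{j+1}\sqrt{v_{j+1}}$. Since $v_L=1$, the output is at least $\kappa^L\ge e^{-\beta^2L}$.
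\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Hoeffding's inequality, a Hamming ball of radius $T/4$ contains at most a fraction $e^{-T/8}$ of $\{\pm1\}^T$. So we can greedily choose $m=\lfloor e^{T/(32\ell^2)}\rfloor$ sign vectors, any two of which differ in at least $T/4$ places. We have $L/\ell^2\ge\sqrt{Lt}/2000^2$, which is large when $\epsilon_0$ is small. Thus $m\ge e^{c\sqrt{Lt}}$.

Partition $G_0$ into sets $S_\sigma$, assigning each pixel to one of the chosen $\sigma$ for which $\psi_\sigma$ is largest there. Let $x_\sigma=\psi_\sigma\mathbf 1_{S_\sigma}$. By Proposition \ref{prop:orth},
\[
\|\psi_\sigma-x_\sigma\|^2\le\sum_{\sigma'\ne\sigma}\langle\psi_\sigma,\psi_{\sigma'}\rangle\le2e^{-T/(32\ell^2)} .
\]
Our choice of $\ell$ gives $\beta^2L\le\min\{t/2,\,L/(640\ell^2)\}$. By Proposition \ref{prop:flat}, for small $\epsilon_0$,
\[
\phi_\sigma(x_\sigma)\ge e^{-\beta^2L}-\sqrt2\,e^{-L/(320\ell^2)}\ge\tfrac12e^{-\beta^2L}\ge\tfrac12\sqrt\epsilon\ge4\epsilon .
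\]

Define $\Phi(x)=\big(\phi_\sigma(x\mathbf 1_{S_\sigma})\big)_\sigma$. Splitting $x$ into the channels $x\mathbf 1_{S_\sigma}$ is an isometry of radius zero, so $\Phi$ is a nonexpansive network of radius $2$. The images $x_\sigma$ have disjoint supports and norm at most one. Their outputs lie on distinct coordinate axes and have length at least $4\epsilon$. This proves (i).

For (ii), take $x=m^{-1/2}\sum_\sigma\pm x_\sigma\in\mathcal B$ with independent uniform signs. Each pixel reveals at most one sign. Given what the algorithm has read, at least $m/2$ signs are still uniform, and each of them contributes at least $16\epsilon^2/m$ to the mean squared error. The error averaged over the signs is thus at least $8\epsilon^2$, and the same holds for some fixed choice of signs.
\end{proof}

\end{document}
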